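# From Representations to Predictions via a Single Coupling: A Short Proof of a Wasserstein Fairness Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can be made fairer by penalizing the Wasserstein Dependency Measure between its latent representation and that of a model predicting a sensitive attribute. The main theorem of Leteno et al. (2025) justifies this penalty by showing that it controls the dependency between the two hard predictions. Their proof smooths the predictions with a softmax and optimizes its temperature. We give a short proof that applies the two classifiers directly to a coupling of the representations. It uses only the definition of the Wasserstein distance and Hölder's inequality for two numbers. It recovers the theorem in full, and it also removes the logarithmic factor and all dependence on the number of classes.

## 1. Introduction

Demographic parity asks that a predicted label $\hat Y$ be independent of a sensitive attribute $A$. This is hard to enforce during training, since $\hat Y$ comes from an argmax and $A$ is often unobserved. Leteno et al. (2023, 2025) therefore train a second network to output a prediction $\hat A$ of the attribute. They then penalize the Wasserstein Dependency Measure $I_W(Z_y,Z_a)$ between the hidden representations of the two networks.

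The central guarantee for this method is Theorem 5 of Leteno et al. (2025). It bounds $I_W(\hat Y,\hat A)$ in terms of $I_W(Z_y,Z_a)$, the Lipschitz constant $L$ of the classification heads, and the probability $\delta$ that one of the two margins falls below a level $\xi$. The authors ask in their conclusion whether the softmax temperature chosen in their proof is really required.

*Contributions.* We show that it is not. With the $p$-norm as ground metric, a direct argument gives

$$
I_W(\hat Y,\hat A)\le \frac{2L}{\xi}\,I_W(Z_y,Z_a)+4^{1/p}\delta .
$$

The idea is that a transport plan making the representations independent also makes the predictions independent. Such a plan can change a confident prediction only by moving its representation a distance of order $\xi/L$, and the remaining examples have mass $\delta$. The original theorem, including the sharper form given in its appendix, follows by comparing constants.

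*Organization of the paper.* Section 2 describes the original proof and credits the ideas we use. Section 3 fixes the setting and recalls the theorem. Section 4 states our results, and Sections 5 and 6 discuss their scope. The whole proof of the main theorem is in Appendix A. Appendices B and C prove two complements that it does not depend on.

## 2. Related Works

*The original proof.* The only earlier proof we know is that of Leteno et al. (2025, Appendix D). It has four stages:

1. A triangle inequality inserts the softmax outputs and produces three transport problems.
2. One of them is bounded using the Euclidean Lipschitz constant of the softmax (Gao and Pavel, 2017) and the equivalence of norms.
3. The other two are bounded by exponential estimates of the gap between soft and hard predictions.
4. The temperature is optimized by solving a quadratic equation and separating two regimes.

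Our proof needs none of these stages and no lemma from that paper. We keep its division of the examples according to their margin.

*Margins of Lipschitz classifiers.* It is well known in certified robustness that a large margin protects the prediction of a Lipschitz classifier against small perturbations (Hein and Andriushchenko, 2017). The pointwise estimate we use appears in Tsuzuku et al. (2018, Proposition 1) for $p=2$ and in Li et al. (2019, Theorem 7) for general $p$. We reprove it in one line. In fairness, Mangold et al. (2023) combine an estimate of this kind with Markov's inequality to compare two nearby models. Their argument is close in spirit to ours, but it perturbs the model, whereas we move the representations.

*Transport bounds for classifiers.* Dwork et al. (2012) bound the parity gap of randomized Lipschitz classifiers by the Earthmover distance. Pydi and Jog (2020) study adversarial risk through couplings, and Chuang et al. (2021) combine margins with the Wasserstein distance to obtain generalization bounds. Our tools are therefore standard. The contribution is to observe that they suffice for the theorem of Leteno et al. (2025) and strengthen it.

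## 3. Wasserstein Dependency Measure and Margins

This section sets out the objects involved and the statement to be proved.

### 3.1 Notations

Fix $p\in[1,\infty]$, with $1/\infty=0$. Pairs of vectors are concatenated, so that

$$
\|(u,v)\|_p=\big\|(\|u\|_p,\|v\|_p)\big\|_p. \tag{1}
$$

The label set $\mathcal Y$ and the attribute set $\mathcal A$ are finite. Each has at least two elements, as the definition of a margin requires. We identify their elements with one-hot vectors. Two distinct labels are then at distance $2^{1/p}$, and $\mathcal Y\times\mathcal A$ has diameter $4^{1/p}$.

The representations form a random vector $Z=(Z_y,Z_a)$ in $\mathbb R^{d_y}\times\mathbb R^{d_a}$. The logits are given by maps $f:\mathbb R^{d_y}\to\mathbb R^{|\mathcal Y|}$ and $g:\mathbb R^{d_a}\to\mathbb R^{|\mathcal A|}$. The predicted label and its margin at a point $s$ are

$$
\hat y(s)=\arg\max_{i} f_i(s),\qquad \xi_y(s)=f_{\hat y(s)}(s)-\max_{j\ne \hat y(s)}f_j(s),
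$$

with ties broken by the smallest index. We define $\hat a$ and $\xi_a$ from $g$ in the same way, and set $\hat Y=\hat y(Z_y)$ and $\hat A=\hat a(Z_a)$. For $\xi>0$, let

$$
G=\{(z_y,z_a):\ \xi_y(z_y)\ge\xi,\ \xi_a(z_a)\ge\xi\},\qquad \delta=\mathbb P(Z\notin G).
$$

### 3.2 Wasserstein Dependency Measure

The measure $I_W(U,V)$ of Ozair et al. (2019) is the Wasserstein 1-distance between the joint law of $(U,V)$ and the product of its marginals. Explicitly,

$$
I_W(U,V)=\inf\ \mathbb E\,\|(U,V)-(U',V')\|_p, \tag{2}
$$

where the infimum is over all couplings of $(U,V)$ with a pair $(U',V')$ such that $U'\sim U$, $V'\sim V$, and $U'$ is independent of $V'$.

### 3.3 The Bound on Latent Representations

We recall the theorem in the sharper of its two published forms.

**Theorem 1 (Leteno et al., 2025, Theorem 5 and Appendix D).** *Let $f$ and $g$ be $L$-Lipschitz for the $p$-norm, with $L>0$, and let $\xi>0$. Write $I=I_W(Z_y,Z_a)$ and*

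$$
\kappa=2^{1/p}\big\|(|\mathcal Y|-1,\ |\mathcal A|-1)\big\|_p,\qquad \alpha=\kappa(1-\delta),\qquad \iota=L(|\mathcal Y|+|\mathcal A|)^{|\frac12-\frac1p|}.
$$

*Then*

$$
I_W(\hat Y,\hat A)\le \min\left(\alpha,\ \frac{2\iota I}{\xi}\left[1+\log\left(\max\left(4,\frac{2\xi\alpha}{\iota I}\right)-1\right)\right]\right)+\kappa\delta .
$$

When $I=0$, the second argument of the minimum is read as its limit, $0$. The version in the body of their paper keeps only this second argument. Their statement also prescribes a softmax temperature. Since the predictions are the maximizers of the logits, neither side of the inequality depends on that choice.

## 4. Transporting Hard Predictions

We state a linear bound that implies Theorem 1, examine its constants, and then return to the true sensitive attribute.

### 4.1 A Bound without Temperature

**Theorem 2.** *Let $f$ and $g$ be $L$-Lipschitz for the $p$-norm, with $L>0$, and let $\xi>0$. Then*

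$$
I_W(\hat Y,\hat A)\le \min\left(4^{1/p}(1-\delta),\ \frac{2L}{\xi}\,I_W(Z_y,Z_a)\right)+4^{1/p}\delta .
$$

*In particular, Theorem 1 holds.*

**Proof.** See Appendix A. ∎

*Remark.* The argument uses the margin at only one end of the coupling, the one distributed as $(Z_y,Z_a)$. It needs no margin estimate under the product law, where the probability of falling outside $G$ can be as large as $2\delta-\delta^2$.

The logarithm and the class counts in Theorem 1 are thus by-products of smoothing. For example, take 28 labels and two groups, as in the Bios experiments of Leteno et al. (2025). For $p=2$, the coefficient of $\delta$ drops from $\sqrt{1460}\approx 38.2$ to $2$.

### 4.2 Tightness of the Constants

The short argument loses at most a factor of two in each coefficient.

**Proposition 3.** *Fix $p$. Suppose that constants $c_1,c_2$ satisfy*

$$
I_W(\hat Y,\hat A)\le c_1\frac L\xi\, I_W(Z_y,Z_a)+c_2\,\delta
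$$

*in every instance of the setting of Theorem 2. Then $c_1\ge1$ and $c_2\ge 2^{1/p}$.*

**Proof.** See Appendix B. ∎

### 4.3 Using the True Sensitive Attribute

Leteno et al. (2025, Lemma 2) pass from $\hat A$ to $A$ at a cost proportional to the error rate of the attribute model. The same step gives the following guarantee.

**Corollary 4.** *Under the assumptions of Theorem 2, for any sensitive attribute $A$ with values in $\mathcal A$,*

$$
I_W(\hat Y,A)\le \frac{2L}{\xi}\,I_W(Z_y,Z_a)+4^{1/p}\delta+2^{1+1/p}\,\mathbb P(A\ne\hat A).
$$

**Proof.** See Appendix C. ∎

*Remark.* Any in-domain or cross-domain bound on $\mathbb P(A\neq\hat A)$ can be substituted in the last term, as in Theorems 3 and 4 of that paper.

## 5. Conclusion

The dependency between two hard predictions can be bounded by applying the classifiers to a coupling of their representations. This proves the main theorem of Leteno et al. (2025) without a softmax or a parameter to optimize, and it answers their question about the temperature. The resulting bound is linear in the penalty and independent of the number of classes.

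*Perspectives.* The bound depends on the classification heads only through $L/\xi$ and $\delta$. It would be worth testing whether controlling these quantities during training makes the Wasserstein penalty more effective.

## 6. Limitations

Like Theorem 1, our bound concerns the exact value of $I_W(Z_y,Z_a)$. It does not account for the error made when a critic estimates this value from a sample. It is informative only when most examples have a large margin. Finally, Proposition 3 determines the best constants only up to a factor of two.

## Appendix A. Bounding $I_W(\hat Y,\hat A)$ with a Single Coupling

We prove Theorem 2, recalled here, and deduce Theorem 1.

**Theorem 2.** *Let $f$ and $g$ be $L$-Lipschitz for the $p$-norm, with $L>0$, and let $\xi>0$. Then*

$$
I_W(\hat Y,\hat A)\le \min\left(4^{1/p}(1-\delta),\ \frac{2L}{\xi}\,I_W(Z_y,Z_a)\right)+4^{1/p}\delta .
$$

*In particular, Theorem 1 holds.*

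**Proof.**

*Bounding the cost of one move.* Suppose that $\xi_y(s)\ge\xi$, and that the labels $i=\hat y(s)$ and $j=\hat y(s')$ differ. Then $f_i(s)-f_j(s)\ge\xi$ and $f_j(s')-f_i(s')\ge0$. Set $u=f(s)-f(s')$. Adding the two inequalities and applying Hölder's inequality to $(u_i,u_j)$ gives

$$
\xi\le u_i-u_j\le 2^{1-1/p}\|u\|_p\le 2^{1-1/p}L\,\|s-s'\|_p .
$$

Multiplying by $2^{1/p}/\xi$, we obtain

$$
\|\hat y(s)-\hat y(s')\|_p\le \frac{2L}{\xi}\,\|s-s'\|_p\qquad\text{whenever }\xi_y(s)\ge\xi, \tag{3}
$$

the case of equal labels being trivial. The same holds for $\hat a$.

Let $\Phi(z)=(\hat y(z_y),\hat a(z_a))$. For all $z$ and $z'$,

$$
\|\Phi(z)-\Phi(z')\|_p\le \frac{2L}{\xi}\,\|z-z'\|_p+4^{1/p}\,\mathbf 1\{z\notin G\}. \tag{4}
$$

For $z\in G$, this follows from (1) and from (3) applied to each block. For $z\notin G$, it holds because $\mathcal Y\times\mathcal A$ has diameter $4^{1/p}$.

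*Averaging over a coupling.* Let $(Z,Z')$ be any coupling allowed in the definition (2) of $I_W(Z_y,Z_a)$. The two components of $\Phi(Z')$ are independent and have the laws of $\hat Y$ and $\hat A$. Hence $(\Phi(Z),\Phi(Z'))$ is allowed in the definition of $I_W(\hat Y,\hat A)$, and (4) yields

$$
I_W(\hat Y,\hat A)\le\mathbb E\,\|\Phi(Z)-\Phi(Z')\|_p\le\frac{2L}{\xi}\,\mathbb E\,\|Z-Z'\|_p+4^{1/p}\delta .
$$

Taking the infimum over $(Z,Z')$ gives the bound with the second argument of the minimum. The bound with the first argument reads $I_W(\hat Y,\hat A)\le4^{1/p}$, which is again the diameter bound.

*Recovering Theorem 1.* Since $|\mathcal Y|,|\mathcal A|\ge2$, we have $4^{1/p}\le\kappa$, and so $4^{1/p}(1-\delta)\le\alpha$. Moreover $L\le\iota$, and the square bracket in Theorem 1 is at least $1+\log3>1$. Each term of our bound is therefore at most the corresponding term of Theorem 1. ∎

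## Appendix B. Bounding the Constants from Below

**Proof of Proposition 3.** Let $U$ be uniform on the one-hot vectors of $\mathbb R^k$, with $k\ge2$. Take $Z_y=Z_a=U$, and let $f$ and $g$ be the identity. Then $L=1$, both margins equal $1$, and

$$
I_W(\hat Y,\hat A)=I_W(Z_y,Z_a)=I_W(U,U)=:J_k .
$$

Two independent copies of $U$ differ with probability $1-1/k$. When they do, the pair they form is at distance at least $2^{1/p}$ from every value of $(U,U)$. Hence $J_k\ge2^{1/p}(1-1/k)>0$.

For $\xi=1$ we have $\delta=0$, so $J_k\le c_1J_k$ and $c_1\ge1$. For $\xi>1$ we have $\delta=1$, so $J_k\le c_1J_k/\xi+c_2$. Letting $\xi\to\infty$ and then $k\to\infty$ gives $c_2\ge2^{1/p}$. ∎

## Appendix C. Bounding $I_W(\hat Y,A)$

**Proof of Corollary 4.** We use the same triangle inequality as Leteno et al. (2025, Lemma 2), with explicit couplings. Let $(A',\hat A')$ be a copy of $(A,\hat A)$ that is independent of $\hat Y$, and consider the four pairs

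$$
(\hat Y,A),\qquad(\hat Y,\hat A),\qquad(\hat Y,\hat A'),\qquad(\hat Y,A').
$$

The Wasserstein distance between the laws of the first and last pairs is $I_W(\hat Y,A)$. Between the middle two, it is $I_W(\hat Y,\hat A)$. The first two pairs are at expected distance $2^{1/p}\,\mathbb P(A\ne\hat A)$, and so are the last two. The triangle inequality for the Wasserstein distance therefore gives

$$
I_W(\hat Y,A)\le I_W(\hat Y,\hat A)+2^{1+1/p}\,\mathbb P(A\ne\hat A),
$$

and Theorem 2 completes the proof. ∎
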